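# Smooth convex pieces of a piecewise $C^2$ convex function under constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a piecewise $C^2$ convex function, whose pieces need not be convex, is locally the maximum of finitely many smooth convex functions. For subanalytic pieces we prove that this is so under the affine independence preserving constraint qualification, with gradients that are Hölder continuous of order $1/3$. No larger exponent works in general, even for polynomial pieces in three variables. Under the constant rank constraint qualification the gradients can be given the modulus $t\log(1/t)$, which is sharp, and they can be made Lipschitz if the pieces are subanalytic. Differentiable convex pieces may fail to exist for $C^\infty$ pieces under the first qualification, and for polynomial pieces under no qualification.

**Key words.** piecewise smooth functions – Moreau-Yosida regularization – constraint qualifications – convex extension

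## 1. Introduction

Let $f$ be a finite convex function on $\mathbb R^n$ such that

$$f(x)\in\{f_j(x):j\in J\}\quad\text{for all }x, \tag{1}$$

where $J$ is finite and each $f_j$ is $C^2$. We call $f$ a *selection* of the *pieces* $f_j$. The model case is

$$f=\max\{g_1,\dots,g_N\} \tag{2}$$

with smooth convex functions $g_i$. For $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(u)=\min_x\Big\{f(x)+\frac1{2\lambda}\|x-u\|^2\Big\}. \tag{3}$$

The minimizer $p(u)$ is nonexpansive in $u$, and $G(u)=\nabla F(u)=(u-p(u))/\lambda\in\partial f(p(u))$ is Lipschitz with constant $1/\lambda$.

Sun and Han [13] studied $G$ for the class (2) under a constant rank constraint qualification (CRCQ). Mifflin, Qi and Sun [10] passed to the class (1) and proved that $G$ is piecewise $C^1$ under a weaker, affine independence preserving, constraint qualification (AIPCQ). They point out that the pieces in (1) need not be convex and that $f$ need not be their maximum. That observation concerns one representation of $f$. In their example, the nonconvex piece $-x^3$ can be exchanged for $|x|^3$.

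We ask the corresponding question about the function itself. *Can $f$ be rewritten in the form (2) near a given point, and how smooth can the convex functions $g_i$ be?* The answer separates the two constraint qualifications. The table gives a modulus of continuity that can always be achieved for the $\nabla g_i$.

| assumption at the point | $C^2$ pieces | subanalytic $C^2$ pieces |
|---|---|---|
| CRCQ | $t\log(1/t)$ | $t$ |
| AIPCQ | none | $t^{1/3}$ |
| no qualification | none | none |

Subanalytic pieces include real analytic and semialgebraic ones. The first row is Theorem 1, and the entry $t^{1/3}$ is Theorem 2, our main result. Section 5 shows that every entry is sharp:

- The exponent $1/3$ cannot be increased.
- The modulus $t\log(1/t)$ cannot be replaced by any $o(t\log(1/t))$.
- Lipschitz gradients cannot be improved to $C^2$.
- Where the table says "none", $f$ may fail to be even a selection of finitely many differentiable convex functions.

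If $f$ is strongly convex, its essentially active pieces have positive definite Hessians and so are locally convex; see the proof of [9, Proposition 4.5]. We know of no earlier treatment of the general case. The opposite question, when convex pieces fit together into a convex function, is studied in [4]. The closest work is on convex Whitney extension. Azagra and Mudarra [2] and Azagra, Le Gruyer and Mudarra [1] characterize the first-order data that extend to a convex function whose gradient has a given modulus. Higher orders on convex sets are treated in [3]. Drori [6] shows that extension from a half-plane need not preserve the Lipschitz constant of the gradient. In our problem the data must first be divided into finitely many extendable parts, and this division is the main difficulty.

We use the regularization (3), with $\lambda$ adapted to two given points, to join those points by a path along which the relevant gradients change little. Under CRCQ this suffices. Under AIPCQ it gives a comparison between the tangent planes at the two points, and a colouring argument then produces the division.

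## 2. Constraint qualifications and convex minorants

As in [10], put

$$J(x)=\{j:f_j(x)=f(x)\},\qquad D_j=\{x:j\in J(x)\},\qquad I(x)=\{j:x\in\operatorname{cl}\operatorname{int}D_j\}.$$

The union of the sets $\operatorname{int}D_j$ is dense, and $\emptyset\ne I(x)\subseteq J(x)$. Let $\partial_Bf(x)$ be the set of limits of gradients of $f$ at points tending to $x$.

**Lemma 1** ([11], [10, Lemmas 1 and 2]). *We have $\partial_Bf(x)=\{\nabla f_j(x):j\in I(x)\}$, and $\partial f(x)$ is the convex hull of this set. This needs only $C^1$ pieces. For $C^2$ pieces, $\nabla^2f_j(x)$ is positive semidefinite whenever $j\in I(x)$.*

Fix a point $\bar x$ and write $a_j=\nabla f_j(\bar x)$. For $K\subseteq J$, let $B_K(x)$ be the matrix with columns $(\nabla f_j(x),1)$, $j\in K$.

**Definition 1** ([7], [10]). *CRCQ holds at $\bar x$ if $B_K$ has constant rank near $\bar x$ for every $K\subseteq J(\bar x)$.*

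**Definition 2** ([10]). *AIPCQ holds at $\bar x$ if $B_K(\bar x)$ has independent columns whenever there are points $x^k\to\bar x$ such that $K\subseteq J(x^k)$ and $B_K(x^k)$ has independent columns.*

Affine independence of the $a_j$, $j\in J(\bar x)$, implies CRCQ, and CRCQ implies AIPCQ.

Assume AIPCQ. Applying it to maximal independent sets of columns, we find a closed ball $U$ about $\bar x$ such that, for $x\in U$, we have $I(x)\subseteq I(\bar x)$ and

$$\operatorname{rank}B_K(x)\ge\operatorname{rank}B_K(\bar x)\ \text{ for all }K,\quad\text{with equality if }K\subseteq I(x). \tag{4}$$

Fix $\bar a\in\partial_Bf(\bar x)$. Call $K\subseteq I(\bar x)$ a *core* if the $a_j$, $j\in K$, are affinely independent and $\bar a=\sum_{j\in K}\bar\alpha^K_ja_j$ is a convex combination with all weights positive. Let $2\kappa$ be the smallest weight occurring in any core. An index set that is affinely independent at $\bar x$ contains at most one core.

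**Lemma 2.** *Suppose that AIPCQ holds at $\bar x$. If $U$ and $\rho>0$ are small enough, the following hold for all $x\in U$.*

*(i) Let $H\subseteq I(x)$, let $B_H(x)$ have independent columns, and let a convex combination $\sum_{j\in H}\alpha_j\nabla f_j(x)$ lie within $3\rho$ of $\bar a$. Then $H$ contains a core $K$, and $\alpha_j\ge\kappa$ for $j\in K$.*

*(ii) If $K,K'\subseteq I(x)$ are cores and $E$ is an affine function that is nonnegative on $\partial f(x)$, then*

$$\kappa\max_{j\in K}E(\nabla f_j(x))\le\max_{j\in K'}E(\nabla f_j(x)).$$

*Proof.* If (i) fails, there are counterexamples with a fixed $H$, with $x^k\to\bar x$ and $\alpha^k\to\alpha$, and with the combinations tending to $\bar a$. Then $\bar a=\sum\alpha_ja_j$, and $B_H(\bar x)$ has independent columns by (4). So the support of $\alpha$ is a core, on which $\alpha_j\ge2\kappa$. This is a contradiction for large $k$.

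For (ii), let $H=K\cup K'$ and $\nu=\bar\alpha^K-\bar\alpha^{K'}$, with the weights extended by zero. Then $B_H(\bar x)\nu=0$. By (4), $B_H(x)$ has the same rank as $B_H(\bar x)$, so its nonzero singular values are bounded away from zero if $U$ is small. After shrinking $U$, there is therefore $\nu'\in\ker B_H(x)$ with $\sum|\nu_j-\nu_j'|\le\kappa$. The numbers $E_j=E(\nabla f_j(x))\ge0$ satisfy $\sum\nu'_jE_j=0$. Let $m$ and $m'$ be their maxima over $K$ and $K'$. We may assume $m\ge m'$, and then

$$2\kappa m-m'\le\sum\nu_jE_j=\sum(\nu_j-\nu_j')E_j\le\kappa m.\qquad\square$$

The next property of CRCQ does not follow from AIPCQ, as $\max\{x_2,-x_2,x_1^2\}$ shows at the origin.

**Lemma 3.** *If CRCQ holds at $\bar x$, then every $a_j$ with $j\in I(\bar x)$ is a vertex of $\partial f(\bar x)$.*

*Proof.* By CRCQ, two pieces active at $\bar x$ with $a_i=a_j$ coincide near $\bar x$. Let $a_i$ be a vertex, with $i\in I(\bar x)$. We first show that $f\ge f_i$ near $\bar x$.

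Choose $d$ and $c>0$ such that $(\nabla f_j-\nabla f_i)^Td\le-c$ near $\bar x$ for all $j\in I(\bar x)$ with $a_j\ne a_i$. By Lemma 1, the derivative of $f-f_i$ in the direction $d$ is at most $-c$ at nearby points where $f\neq f_i$. If $f(x^k)<f_i(x^k)$ with $x^k\to\bar x$, it follows that $(f-f_i)(x^k+td)\le-ct$ on a fixed interval $[0,t_0]$. In the limit this contradicts $a_i\in\partial f(\bar x)$.

Now suppose that $a_0$ is not a vertex, where $0\in I(\bar x)$. After relabelling, $a_0=\sum_{i=1}^k\alpha_ia_i$ is a convex combination, with positive weights, of $k\ge2$ affinely independent vertices. Put $h_i=f_i-f_0$. The gradients of $h_1,\dots,h_k$ have constant rank $k-1$, and those of $h_2,\dots,h_k$ are independent. By the constant rank theorem, $h_1=\Phi(h_2,\dots,h_k)$ near $\bar x$, where $\Phi$ is $C^1$, $\Phi(0)=0$ and $\partial\Phi/\partial h_i(0)=-\alpha_i/\alpha_1<0$.

On $\operatorname{int}D_0$ near $\bar x$ all the $h_i$ are nonpositive, so this relation forces them all to vanish there. That contradicts $\nabla h_2(\bar x)\ne0$. $\square$

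A piece is *subanalytic* if its graph is. Its restriction to a ball is then globally subanalytic, which we shorten to *definable*. If all pieces are subanalytic, $f$ is also definable on balls, because it equals a single piece on any connected set where all $f_i-f_j$ have constant sign. We use the following facts from [5].

- Sets described by first-order formulas in definable data are definable, and a definable family of nonempty sets has a definable selection.
- In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of functions on intervals, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.
- A definable function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to $c\varepsilon^q$. In particular, for definable $\Delta$,

$$\Delta(\varepsilon)=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)\quad\Longrightarrow\quad\Delta(\varepsilon)=O(\sqrt\varepsilon). \tag{5}$$

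A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. A function $g$ is $C^{1,\omega}$ if $\|\nabla g(x)-\nabla g(x')\|\le C\omega(\|x-x'\|)$ for some $C$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$.

If $a=\nabla f(y)$, put

$$\ell_a(x)=f(y)+a^T(x-y),\qquad e_a=f-\ell_a\ge0.$$

These functions depend only on $a$. For a set $A$ of gradients, put

$$A(z,\varepsilon)=\{a\in A:e_a(z)\le\varepsilon\}.$$

This is the part of $A$ in the $\varepsilon$-subdifferential of $f$ at $z$. The next lemma adapts the convex envelope construction of [1] so that the extension stays below $f$.

**Lemma 4.** *Let $A$ be a nonempty set of gradients of $f$ at points of a bounded set $\Omega$. Suppose that*

$$\operatorname{diam}A(z,t\omega(t))\le C\omega(t)\quad\text{for all }z\in\Omega\text{ and }0<t\le t_0. \tag{6}$$

*Then there is a convex $C^{1,\omega}$ function $g$ on $\mathbb R^n$ such that $g\le f$ on $\Omega$ and $g\ge\ell_a$ for all $a\in A$.*

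*Proof.* Since $A$ is bounded, we may assume that (6) holds for all $t>0$, with $C\ge1$. For $z\in\Omega$, let $c(z)$ be a cluster point of a sequence in $A$ that minimizes $a\mapsto e_a(z)$. Given $a\in A$, define $\tau\ge0$ by $\tau\omega(\tau)=e_a(z)$. Letting $t\downarrow\tau$ in (6) gives $\|a-c(z)\|\le C\omega(\tau)$. With $r=\|x-z\|$ and $\varphi(r)=\int_0^r\omega$, we obtain

$$\ell_a(x)-f(z)-c(z)^T(x-z)\le(Cr-\tau)\omega(\tau)\le Cr\,\omega(Cr)\le2C^2\varphi(r).$$

Thus every $\ell_a$ lies below every function

$$q_z(x)=f(z)+c(z)^T(x-z)+2C^2\varphi(\|x-z\|).$$

Let $g$ be the convex envelope of $\inf_zq_z$. Then $g\ge\ell_a$, and $g(z)\le q_z(z)=f(z)$ on $\Omega$.

By concavity of $\omega$, the gradient $\omega(\|x\|)x/\|x\|$ of $\varphi(\|x\|)$ has modulus $3\omega$. Hence

$$q_z(x+h)+q_z(x-h)-2q_z(x)\le C'\|h\|\omega(\|h\|),$$

with $C'$ independent of $z$. Now $g(x)$ is the infimum of $\sum\theta_kq_{z_k}(x_k)$ over all $z_k\in\Omega$ and all convex combinations $\sum\theta_kx_k=x$. Translating every $x_k$ by $\pm h$ shows that $g$ satisfies the same inequality. For $b\in\partial g(x)$ this gives

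$$0\le g(x+h)-g(x)-b^Th\le C'\|h\|\omega(\|h\|),$$

so $g$ is differentiable. Finally, let $t=\|x-x'\|$. The difference between $g$ and its tangent plane at $x$ is nonnegative, and is at most $C't\omega(t)$ at $x'$. A step of length $t$ from $x'$ against the gradient of this difference gives $t\|\nabla g(x')-\nabla g(x)\|\le2C't\omega(t)$. $\square$

## 3. Proximal paths and the constant rank case

In this section and the next, AIPCQ holds at $\bar x$. Fix $\bar a\in\partial_Bf(\bar x)$, take $U$ and $\rho$ from Lemma 2, and let $L>0$ bound all $\|\nabla^2f_j\|$ on $U$. By Lemma 1,

$$\|\nabla^2f_j(x)d\|^2\le L\,d^T\nabla^2f_j(x)d\qquad(x\in U,\ j\in I(x)). \tag{7}$$

For an open ball $\Omega$ about $\bar x$, of at most half the radius of $U$, put

$$Y=\bigcup_{j\in I(\bar x):\,a_j=\bar a}(\Omega\cap\operatorname{int}D_j),\qquad A=\nabla f(Y).$$

We take $\Omega$ so small that $A$ lies within $\rho/2$ of $\bar a$. One ball $\Omega$ serves for all the finitely many choices of $\bar a$, and the corresponding sets $Y$ have dense union in $\Omega$.

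**Lemma 5.** *There are $C,\varepsilon_0>0$ with the following property. Let $z\in\Omega$, $0<\varepsilon\le\varepsilon_0$ and $y,y'\in Y$, and suppose that $a=\nabla f(y)$ and $b=\nabla f(y')$ belong to $A(z,\varepsilon)$. Then there are a Lipschitz path $x:[0,T]\to U$ from $y$ to $y'$ and closed sets $S_K$, indexed by the cores and covering $[0,T]$, such that $K\subseteq I(x(s))$ for $s\in S_K$ and*

$$\int_{S_K}\|\nabla^2f_j(x(s))x'(s)\|\,ds\le C\sqrt{\varepsilon\log(1/\varepsilon)}\qquad(j\in K). \tag{8}$$

*If the pieces are subanalytic, each $S_K$ has at most $C$ components.*

*Proof.* Take $\lambda=\varepsilon/\rho^2$ in (3), and put

$$u_a=y+\lambda a,\qquad u_*=z+\lambda a,\qquad u_b=y'+\lambda b.$$

Then $p(u_a)=y$, $G(u_a)=a$, $p(u_b)=y'$ and $G(u_b)=b$. Let $F_a$ and $F_b$ denote $F$ minus its tangent plane at $u_a$ and $u_b$, respectively. Taking $x=z$ in (3) gives

$$F_b(u)\le e_b(z)+\frac1{2\lambda}\|u-z-\lambda b\|^2,$$

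and likewise for $a$. Hence $F_a(u_*)\le\varepsilon$ and $F_b(u_*)\le2\varepsilon$.

Let $u(s)$, $0\le s\le T$, be the broken line from $u_a$ through $u_*=u(s_*)$ to $u_b$, parametrized by arc length. Put $x(s)=p(u(s))$ and $\gamma(s)=G(u(s))$. By convexity, $F_b\le2\varepsilon$ on $[u_*,u_b]$. Since $F$ is convex with $1/\lambda$-Lipschitz gradient, we have $\frac\lambda2\|G-b\|^2\le F_b$, so $\|G-b\|\le2\rho$ on this segment. The same argument applies to $a$ on the other segment. Therefore

$$\|\gamma(s)-\bar a\|\le3\rho\qquad(0\le s\le T).$$

It follows that $x(s)=u(s)-\lambda\gamma(s)$ lies within $4\lambda\rho=4\varepsilon/\rho$ of $\Omega$. For small $\varepsilon_0$ the path stays in the interior of $U$, and $T$ is uniformly bounded. Taylor's formula on the two segments gives

$$\int_0^T|s-s_*|\,\gamma'(s)^Tu'(s)\,ds=F_a(u_*)+F_b(u_*)\le3\varepsilon, \tag{9}$$

where the integrand is nonnegative.

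For each $H\subseteq I(\bar x)$ that is affinely independent at $\bar x$, consider the closed set

$$R_H=\big\{s:H\subseteq I(x(s)),\ \gamma(s)\in\operatorname{conv}\{\nabla f_j(x(s)):j\in H\}\big\}.$$

These sets cover $[0,T]$ by Carathéodory's theorem and (4). If $R_H\neq\emptyset$, then $H$ contains exactly one core, by Lemma 2(i). So the sets $S_K=\bigcup_{H\supseteq K}R_H$ also cover $[0,T]$.

On $R_H$ the weights are

$$\alpha=(B_H^TB_H)^{-1}B_H^T\binom{\gamma}{1},\qquad B_H=B_H(x(s)).$$

This expression is defined for all $s$ and is differentiable wherever $x$ and $\gamma$ are. Almost every point of $R_H$ is such a point and is not isolated in $R_H$. There we may differentiate the identities

$$\gamma=\sum_{j\in H}\alpha_j\nabla f_j(x),\qquad\sum_{j\in H}\alpha_j=1,\qquad f_i(x)=f_j(x)\quad(i,j\in H).$$

The last two give $\sum\alpha_j'\nabla f_j(x)^Tx'=0$. Since $u'=x'+\lambda\gamma'$, Lemma 2(i) and (7) yield, for $j$ in the core of $H$,

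$$\gamma'^Tu'\ge\gamma'^Tx'=\sum_{i\in H}\alpha_i\,x'^T\nabla^2f_i(x)x'\ge\frac\kappa L\|\nabla^2f_j(x)x'\|^2.$$

The part of the integral (8) with $|s-s_*|\le\sqrt\varepsilon$ is at most $2L\sqrt\varepsilon$, because $\|x'\|\le1$. By (9) and the Cauchy-Schwarz inequality, the rest is at most

$$\Big(\frac{3L\varepsilon}\kappa\Big)^{1/2}\Big(\int_{\sqrt\varepsilon<|s-s_*|\le T}\frac{ds}{|s-s_*|}\Big)^{1/2}.$$

This proves (8).

Finally, $(x(s),\gamma(s))$ is the unique pair with $x\in U$, $\gamma\in\partial f(x)$ and $x+\lambda\gamma=u(s)$. For subanalytic pieces, the sets $S_K$ therefore form a definable family with parameters $(y,y',z,\varepsilon)$, and the number of their components is bounded. $\square$

**Theorem 1.** *Let $f$ be convex with $C^2$ pieces. Suppose that CRCQ holds at $\bar x$ or, more generally, that AIPCQ holds and every $a_j$ with $j\in I(\bar x)$ is a vertex of $\partial f(\bar x)$. Let $N$ be the number of vertices. Then near $\bar x$, $f$ is the maximum of $N$ convex $C^{1,\omega}$ functions on $\mathbb R^n$, where $\omega(t)=t\log(\mathrm e+1/t)$. If the pieces are subanalytic, these functions can be taken $C^{1,1}$.*

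*Proof.* By Lemma 3 it suffices to treat the more general hypothesis. Since $\bar a$ is a vertex, every core is a singleton $\{j\}$ with $a_j=\bar a$. By (4), two such indices that both lie in $I(x)$ have the same gradient at $x$.

In the setting of Lemma 5, the formula $c(s)=\nabla f_j(x(s))$ for $s\in S_{\{j\}}$ therefore defines a continuous function with $c(0)=a$ and $c(T)=b$. As a continuous selection of finitely many Lipschitz functions, $c$ is Lipschitz [12]. Moreover $c'=\nabla^2f_j(x)x'$ almost everywhere on $S_{\{j\}}$. So (8) gives

$$\Delta(\varepsilon):=\sup_{z\in\Omega}\operatorname{diam}A(z,\varepsilon)=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big).$$

This implies (6) for the stated $\omega$. For subanalytic pieces $\Delta$ is definable, so (5) gives (6) with $\omega(t)=t$.

Lemma 4 now provides a convex function of the required class that is at most $f$ on $\Omega$ and equals $f$ on $Y$. The maximum of these functions over $\bar a$ equals $f$ on a dense subset of $\Omega$, and hence on $\Omega$. $\square$

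By Lemma 1, fewer than $N$ differentiable convex functions cannot suffice.

## 4. The Hölder exponent $1/3$

We now assume that the pieces are subanalytic, and we allow $\bar a$ to be any point of $\partial_Bf(\bar x)$. Two elements of $A(z,\varepsilon)$ need no longer be close on the scale of $\varepsilon$. However, the functions $e_a$ and $e_b$ remain comparable. To express this, put

$$d_\tau(a,b)=\sup_{v\in\Omega}\Big|\log\frac{e_a(v)+\tau}{e_b(v)+\tau}\Big|\qquad(a,b\in A,\ \tau>0).$$

This quantity is symmetric, satisfies the triangle inequality, and is nonincreasing in $\tau$.

**Lemma 6.** *There are $h,\varepsilon_1>0$ such that $d_{\sqrt\varepsilon}(a,b)\le h$ whenever $z\in\Omega$, $0<\varepsilon\le\varepsilon_1$ and $a,b\in A(z,\varepsilon)$.*

*Proof.* Take the path of Lemma 5. Divide $[0,T]$ into at most $N_0$ closed intervals, each contained in some $S_K$, where $N_0$ does not depend on the data. Fix $v\in\Omega$ and put

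$$E_j(s)=f(v)-f_j(x(s))-\nabla f_j(x(s))^T(v-x(s)).$$

Then $E_j'=-(v-x)^T\nabla^2f_j(x)x'$. By (8), on an interval contained in $S_K$ the quantity $\max_{j\in K}E_j$ changes by $O(\sqrt{\varepsilon\log(1/\varepsilon)})$.

At a common endpoint of two intervals, apply Lemma 2(ii) to the affine function $c\mapsto f(v)-f(x)-c^T(v-x)$, which is nonnegative on $\partial f(x)$. It shows that passing from one core to the other changes the maximum by a factor of at most $1/\kappa$. The maximum equals $e_a(v)$ at $s=0$ and $e_b(v)$ at $s=T$, because $f$ is differentiable at $y$ and $y'$. Consequently

$$\max\{0,\ e_a(v)-\kappa^{-N_0}e_b(v)\}=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big),$$

uniformly in $v,z\in\Omega$ and $a,b\in A(z,\varepsilon)$. The supremum of the left side is a definable function of $\varepsilon$, so by (5) it is $O(\sqrt\varepsilon)$. Exchanging $a$ and $b$ completes the proof. $\square$

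It remains to divide $A$ into finitely many sets on each of which $d_\tau(a,b)\le h$ forces $\|a-b\|=O(\sqrt\tau)$. We first show that, for fixed $a$, this implication fails at only boundedly many scales. The argument is in the spirit of the quantitative Sard theorems of [14].

**Lemma 7.** *There is an integer $m$ with the following property. For every $Q\ge1$ there is $\eta>0$ such that, for every $a\in A$, the set*

$$\Sigma(a)=\big\{\|a-b\|:\ b\in A,\ b\ne a,\ d_{\eta\|a-b\|^2}(a,b)\le\log Q\big\}$$

*meets at most $m$ of the intervals $[2^{-k},2^{1-k})$, $k\in\mathbb Z$.*

*Proof.* The condition $d_\tau\le\log Q$ can be written without logarithms. So the sets $\Sigma(a)$ form a definable family with parameters $(a,Q,\eta)$, and they have at most $m_0$ components, with $m_0$ independent of these parameters. We show that, for $\eta$ small in terms of $Q$, no $\Sigma(a)$ contains an interval $[D/2,D]$. Each component then meets at most two dyadic intervals, and $m=2m_0$ will do.

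Suppose that $[D/2,D]\subseteq\Sigma(a)$, and put $\tau=\eta D^2$. For $t\in[D/2,D]$ choose $y(t)\in Y$, definably in $(t,a,Q,\eta)$, such that $b(t)=\nabla f(y(t))$ witnesses $t\in\Sigma(a)$. Then

$$\|b(t)-a\|=t,\qquad d_\tau(a,b(t))\le\log Q.$$

The set $Z=\{v\in\Omega:e_a(v)\le Q\tau\}$ is bounded and convex, with nonempty interior. It contains $y(t)$, because $e_{b(t)}(y(t))=0$. On $Z$, both $e_a$ and $e_{b(t)}$ take values in $[0,2Q^2\tau]$. Their difference is affine with gradient $b(t)-a$, so

$$|(b(t)-a)^T(v-v')|\le4Q^2\tau\qquad(v,v'\in\operatorname{cl}Z).$$

Let $v_0,\dots,v_n$ span a simplex of largest volume in $\operatorname{cl}Z$, and let $P$ be the matrix with columns $v_i-v_0$. Put

$$\xi(t)=P^{-1}(y(t)-v_0),\qquad\zeta(t)=P^T(b(t)-a).$$

Then $|\zeta_i|\le4Q^2\tau$, and $|\xi_i|\le1$ by Cramer's rule and maximality of the volume.

Regard $P$, $v_0$ and $D$ as further parameters. Up to finitely many points, $[D/2,D]$ splits into at most $m_1$ open intervals on which $y$ is $C^1$ and all the $\xi_i$ and $\zeta_i$ are monotone. The bound $m_1$ is independent of all parameters. On such an interval $b'=\nabla^2f(y)y'$, so (7) gives

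$$1\le\|b'\|^2\le L\,b'^Ty'=L\,\zeta'^T\xi'.$$

We take square roots and integrate. The length of the interval is at most

$$\sqrt L\sum_{i=1}^n\Big(\int|\zeta_i'|\Big)^{1/2}\Big(\int|\xi_i'|\Big)^{1/2}\le4nQ\sqrt{L\eta}\,D.$$

Summing over the intervals gives $1\le8m_1nQ\sqrt{L\eta}$, which is false for small $\eta$. $\square$

We now label each point by its exceptional scales. The idea of such a labelling comes from Jones's decomposition of Lipschitz maps [8].

**Lemma 8.** *There are $\eta>0$ and a finite partition of $A$ such that, for $a$ and $b$ in the same part and all $\tau>0$,*

$$d_\tau(a,b)\le h\quad\Longrightarrow\quad\|a-b\|^2\le16\tau/\eta. \tag{10}$$

*Proof.* Take $m$ from Lemma 7, put $M=3m+1$, and let $\eta$ correspond to $\log Q=(M+1)h$. Write $\tau_k=\eta4^{-k-1}$. For $0\le i\le M$, let $\Lambda_i(a)$ be the set of integers $k$ for which some $c\in A$ satisfies

$$1-\frac i{2M}\le2^k\|a-c\|\le2+\frac i{2M},\qquad d_{\tau_k}(a,c)\le(i+1)h.$$

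For such a point $c$ we have $2^{-k-1}\le\|a-c\|<2^{2-k}$, and hence $\|a-c\|\in\Sigma(a)$. So $\Lambda_M(a)$ has at most $3m$ elements. The sets $\Lambda_i(a)$ increase with $i$, and therefore we can choose $i(a)<M$ such that

$$\Lambda(a):=\Lambda_{i(a)}(a)=\Lambda_{i(a)+1}(a).$$

Fix an integer $q$ with $2^q\ge4M$, and list $\Lambda(a)$ as $k_1<\dots<k_l$. Define the *colour* of $a$ to consist of $i(a)$, $l$ and the ordered list

$$\big(k_r\bmod q,\ \ \lfloor n2^{k_r}a\rfloor\bmod(2n+1)\big),\qquad r=1,\dots,l,$$

where the integer part and the residue are taken componentwise. There are finitely many colours, and we partition $A$ by colour.

Suppose that $a$ and $b$ have the same colour and violate (10). Choose $k_*$ with $1\le2^{k_*}\|a-b\|<2$. Then $\tau<\tau_{k_*}$, so $d_{\tau_{k_*}}(a,b)\le h$. Thus $k_*$ lies in $\Lambda_0(a)$ and $\Lambda_0(b)$, and hence in $\Lambda(a)$ and $\Lambda(b)$.

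For $k\le k_*-q$ we have $2^k\|a-b\|\le1/(2M)$ and $d_{\tau_k}(a,b)\le h$. With $i=i(a)=i(b)$, the two triangle inequalities show that $k\in\Lambda_i(a)$ implies $k\in\Lambda_{i+1}(b)$. The same holds with $a$ and $b$ exchanged. So $\Lambda(a)$ and $\Lambda(b)$ have the same elements up to $k_*-q$.

Let $k_1'<\dots<k_l'$ list $\Lambda(b)$, and write $k_*=k_r=k'_{r'}$. We may assume $r\le r'$. By the preceding paragraph, $k_*-q<k_r'\le k_*$. The colours agree, so $k_r'\equiv k_*\pmod q$, and hence $k_r'=k_*$.

It follows that $\lfloor n2^{k_*}a\rfloor$ and $\lfloor n2^{k_*}b\rfloor$ are congruent modulo $2n+1$. Their components differ by at most $2n$, so the two vectors are equal. Then $\|a-b\|<2^{-k_*}$, which is a contradiction. $\square$

**Theorem 2.** *Let $f$ be convex with subanalytic $C^2$ pieces, and suppose that AIPCQ holds at $\bar x$. Then near $\bar x$, $f$ is the maximum of finitely many convex $C^{1,1/3}$ functions on $\mathbb R^n$.*

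*Proof.* Let $A'$ be a part of the partition in Lemma 8. By Lemma 6 and (10),

$$\operatorname{diam}A'(z,\varepsilon)\le4\eta^{-1/2}\varepsilon^{1/4}\qquad(z\in\Omega,\ 0<\varepsilon\le\varepsilon_1).$$

With $\varepsilon=t^{4/3}$, this is (6) for $\omega(t)=t^{1/3}$. Lemma 4 gives a convex $C^{1,1/3}$ function that is at most $f$ on $\Omega$ and equals $f$ at each $y\in Y$ with $\nabla f(y)\in A'$. The maximum of these functions, over all parts $A'$ and all $\bar a$, equals $f$ on a dense subset of $\Omega$, and hence on $\Omega$. $\square$

## 5. Sharpness of the results

In the examples $\bar x=0$, $f(0)=0$, and $r_+=\max\{r,0\}$. It is enough to define $f$ near the origin. To obtain a convex function on $\mathbb R^n$, use $\max\{f,C(\|x\|^2-r^2)\}$ for $\|x\|\le2r$ and $C(\|x\|^2-r^2)$ elsewhere, with $r$ small and $C$ large. The new piece is a polynomial and is inactive at $0$.

We check convexity by the following test. A continuous function $f$ on a ball is convex if $f\ge\psi$ for a convex function $\psi$ and $f$ is locally convex on $\{f>\psi\}$. Indeed, $f$ then has a local affine support at every point.

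**Lemma 9.** *Let $f(0)=0$, $x^i\to0$, $b^i\in\partial_Bf(x^i)$ and $b^i\to0$. Suppose that near $0$, $f$ is a selection of finitely many differentiable convex functions. Then for infinitely many $i$, either $f(x^i)>0$ or $b^i=0$. If the functions are $C^{1,\omega}$, there are $C,\tau_0>0$ such that, for infinitely many $i$,*

$$\tau\|b^i\|\le f(x^i)+C\tau\omega(\tau)\qquad(0<\tau\le\tau_0). \tag{11}$$

*Proof.* Differentiable convex functions are $C^1$. By Lemma 1, one of them, say $g$, has $g(x^i)=f(x^i)$ and $\nabla g(x^i)=b^i$ for infinitely many $i$. Hence $g(0)=0$ and $\nabla g(0)=0$, so $g\ge0$. The gradient of $g$ vanishes at every zero of $g$, which gives the first claim. A step of length $\tau$ from $x^i$ against $b^i$ gives (11). $\square$

**Example 1** (the exponent $1/3$ cannot be increased). Let $m\ge3$ be an integer and write $x=(t,s,w)$. Put

$$P=t^2-s,\qquad R=P-t^{2m-2},\qquad\mu=t^m/m,$$

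$$f=P_+^2+w^2+\max\{|w|,\ R_+^2+\mu w\}.$$

We work near $0$, where $|\mu|\le1/2$. The pieces are the five polynomials

$$w^2+\theta P^2\pm w\quad(\theta=0,1),\qquad f_0=w^2+P^2+R^2+\mu w.$$

To check convexity, take $\psi=P_+^2+w^2+|w|$. On $\{f>\psi\}$ we have $f=f_0$, $0<R\le P$ and $|w|\le2P^2$. Since $R$ is convex near $0$, the Hessian of $R^2$ is positive semidefinite on this set. The Hessian of $f_0-R^2$ dominates the matrix

$$\begin{pmatrix}4P+w\mu''&t^{m-1}\\t^{m-1}&2\end{pmatrix}$$

in the variables $(t,w)$. This matrix is positive semidefinite, because $4P+w\mu''\ge P\ge t^{2m-2}$ near $0$. So $f$ is convex.

Next we check AIPCQ. The gradients at $0$ are $(0,0,\pm1)$ and $0$. An affinely dependent set of pieces therefore contains either two pieces of the same sign, or $f_0$ and one piece of each sign. Two pieces of the same sign are equal only where $P=0$, and there their gradients agree. In the other case, simultaneous activity means

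$$\theta P^2+w=\theta'P^2-w=P^2+R^2+\mu w.$$

If $\theta=\theta'=1$, then $w=R=0$. Otherwise $|w|\le P^2/2$ and the common value is at most $P^2/2$, which forces $P=R=w=0$. In both cases the three gradients differ only in their last components, so they are affinely dependent. Thus AIPCQ holds.

At $x(t)=(t,t^2-t^{2m-2},0)$ we have $f=t^{4m-4}$. This point is in the closure of $\{f>\psi\}$, so $\nabla f_0(x(t))\in\partial_Bf(x(t))$. This vector tends to $0$ as $t\downarrow0$ and has norm at least $t^m/m$. Suppose that $f$ is a selection of finitely many convex $C^{1,\alpha}$ functions near $0$. Then (11) with $\tau=2mt^{3m-4}$ gives

$$t^{4m-4}\le C't^{(3m-4)(1+\alpha)}$$

along a sequence $t\downarrow0$. Hence $\alpha\le m/(3m-4)$, and this bound tends to $1/3$ as $m\to\infty$.

**Example 2** (Theorem 2 fails for $C^\infty$ pieces). The function $k(t,s)=s^2(1+t^2)$ is convex for $|t|<1/2$, with positive definite Hessian where also $s\ne0$. Choose a $C^\infty$ function $\mu(t)$, with $|\mu|<1$ and $\mu(0)=0$, that equals a nonzero constant $\mu_i$ on a small interval $T_i$ about $2^{-i}$, for each $i\ge2$.

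Choose disjoint closed discs in $T_i\times(0,\infty)$ with centres $(2^{-i},2^{-l})$, $l\ge1$. On each disc place a nonnegative $C^\infty$ bump that is positive at the centre. Take the bumps so small that their sum $\beta$ is $C^\infty$ and $k+\beta$ has positive definite Hessian on every disc. Put

$$f(t,s,w)=k+\max\{w,\ -w,\ \beta+\mu w\}.$$

The test with $\psi=k+|w|$ shows that $f$ is convex, since $\mu$ is locally constant where $\beta>0$.

The three gradients at $0$ are distinct. All three pieces are active only where $w=\beta=0$. There $\nabla\beta=0$, so the gradients are collinear. Hence AIPCQ holds.

At $x^i=(2^{-i},0,0)$ we have $f(x^i)=0$ and $0\ne(0,0,\mu_i)\in\partial_Bf(x^i)$. By Lemma 9, $f$ is not a selection of finitely many differentiable convex functions near $0$.

**Example 3** (Theorem 2 fails without AIPCQ). Let

$$f(t,w)=(t^2-w)_+\,(2t^2-w),$$

which has two polynomial pieces. On $\{f>0\}$ we have $f=W^2-t^4/4$, where $W=\frac32t^2-w>t^2/2$. The Hessian there is

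$$2\nabla W\nabla W^T+\operatorname{diag}(6W-3t^2,\,0),$$

so $f$ is convex by the test with $\psi=0$. At $(t,t^2)$ we have $f=0$ and $t^2(2t,-1)\in\partial_Bf$. By Lemma 9, $f$ is not a selection of finitely many differentiable convex functions near $0$.

**Example 4** (the logarithm in Theorem 1 is needed). Let $\omega$ be a modulus with $\omega(t)=o(t\log(1/t))$. Given a convex $C^\infty$ function $\mu$ that vanishes for $t\le0$, put

$$k(t)=\int_0^t(t-r)\mu'(r)^2\,dr,\qquad f(t,w)=k(t)+\tfrac12w^2+\max\{-w,\ \mu(t)w\}.$$

The two gradients are affinely independent everywhere. For $w>0$ the Hessian is

$$\begin{pmatrix}\mu'^2+w\mu''&\mu'\\\mu'&1\end{pmatrix},$$

so $f$ is convex by the test with $\psi=k+\frac12w^2-w$.

Let $\beta$ be a convex $C^\infty$ function that vanishes on $(-\infty,-1]$, has $\beta(0)=1$, and is affine with slope $B$ on $[0,\infty)$. For integers $N_i\ge i$, to be chosen below, put $t_i=2^{-i}$, $\eta_i=4^{-(i+1)N_i}$ and

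$$\mu=\sum_{i\ge1}\mu_i,\qquad\mu_i(t)=\eta_i\sum_{l=N_i+1}^{2N_i}\beta\big(2^l(t-t_i)\big).$$

For each $r\ge1$ the $r$-th derivative of $\mu_i$ is $O(\eta_i4^{rN_i})$, so $\mu$ is $C^\infty$. On $[0,t_i)$ the functions $\mu_1,\dots,\mu_{i-1}$ vanish, and

$$\mu_i'(t)\le2B\eta_i\min\{4^{N_i},\,1/(t_i-t)\}.$$

Let $N_i$ grow so fast that $\sum_{l>i}\sup\mu_l'\le\eta_i$. Then

$$\mu(t_i)\ge\eta_iN_i,\qquad k(t_i)\le C_1\eta_i^2N_i,$$

where $C_1\ge1$ depends only on $B$. Put $\tau_i=2C_1\eta_i$. Since $\log(1/\tau_i)\le(i+1)N_i\log4$, we may also take each $N_i$ so large that $\omega(\tau_i)\le\tau_iN_i/i$.

Suppose that $f$ is a selection of finitely many convex $C^{1,\omega}$ functions near $0$. Then (11), with $x^i=(t_i,0)$, $b^i=(k'(t_i),\mu(t_i))$ and $\tau=\tau_i$, gives

$$\tfrac12\eta_iN_i\le C\omega(\tau_i)\le2CC_1\eta_iN_i/i$$

for infinitely many $i$. This is impossible.

**Example 5** ($C^{1,1}$ in Theorem 1 cannot be replaced by $C^2$). Let

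$$f(t,w)=\max\{(w+t^2)^2,\ t^4+w^2-w\}.$$

The two gradients are affinely independent. The second piece is convex, and the first exceeds it exactly on $\{w>0\}$, where the first is convex. So $f$ is convex.

Suppose that $f$ is a selection of $N$ convex $C^2$ functions near $0$. At each nearby point $(t,0)$, one of them agrees with $(w+t^2)^2$ to second order. By the pigeonhole principle, there are integers $1\le l<m\le N+1$ and one function $g$ that does so at both $(l\tau,0)$ and $(m\tau,0)$, for a sequence $\tau\downarrow0$. By continuity it does so at $0$ too. Taylor expansion in $w$ gives

$$g(m\tau,-m^2\tau^2)=o(\tau^4),\qquad g(l\tau,-lm\tau^2)=l^2(m-l)^2\tau^4+o(\tau^4).$$

The second point is $l/m$ times the first, and $g(0)=0$. This contradicts the convexity of $g$.

## 6. Conclusions

CRCQ and AIPCQ both make the gradient of the Moreau-Yosida regularization piecewise smooth, but they have different consequences for $f$ itself. Under CRCQ, $f$ is locally a maximum of convex functions with log-Lipschitz gradients, one for each vertex of the subdifferential. Under AIPCQ, a representation by differentiable convex functions can fail for $C^\infty$ pieces. For subanalytic pieces one always exists locally, and $1/3$ is the best general Hölder exponent for the gradients.

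The proof of Theorem 2 gives no explicit bound on the number of convex functions. Its partition uses dyadic scales, so it also leaves open whether those functions can be chosen subanalytic.

## References

1. Azagra, D., Le Gruyer, E., Mudarra, C. (2018): Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032
2. Azagra, D., Mudarra, C. (2017): Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158
3. Azagra, D., Mudarra, C. (2015): Smooth convex extensions of convex functions. arXiv:1501.05226
4. Bauschke, H.H., Lucet, Y., Phan, H.M. (2016): On the convexity of piecewise-defined functions. ESAIM Control Optim. Calc. Var. **22**, 728–742
5. van den Dries, L., Miller, C. (1996): Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540
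6. Drori, Y. (2018): On the properties of convex functions over open sets. arXiv:1812.02419
7. Janin, R. (1984): Directional derivative of the marginal function in nonlinear programming. Math. Program. Study **21**, 110–126
8. Jones, P.W. (1988): Lipschitz and bi-Lipschitz functions. Rev. Mat. Iberoam. **4**, 115–121
9. Lewis, A.S., Pirani, F.M. (2026): Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642
10. Mifflin, R., Qi, L., Sun, D. (1999): Properties of the Moreau-Yosida regularization of a piecewise $C^2$ convex function. Math. Program. **84**, 269–281
11. Pang, J.S., Ralph, D. (1996): Piecewise smoothness, local invertibility, and parametric analysis of normal maps. Math. Oper. Res. **21**, 401–426
12. Scholtes, S. (2012): Introduction to piecewise differentiable equations. Springer, New York
13. Sun, D., Han, J. (1997): On a conjecture in Moreau-Yosida approximation of a nonsmooth convex function. Chin. Sci. Bull. **42**, 1423–1426
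14. Yomdin, Y., Comte, G. (2004): Tame geometry with application in smooth analysis. Lecture Notes in Mathematics 1834. Springer, Berlin
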